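# On counting targets with contiguous sensors at fixed SNR: a phase transition in the number of sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a network of contiguous sensors can count. A ring of $n$ sites holds about $k=\alpha n$ targets, and each of $m$ randomly placed sensors reports a noisy, power-normalized sum over $l\approx\beta n$ consecutive sites. The task is to estimate the number of targets in a prescribed arc. We show that for almost every $\beta$ the mean squared error has a phase transition at $m$ of order $kl/SNR$, with constants independent of the sparsity. With a small multiple of this many sensors the error diverges with $n$, and no estimator improves on the linear one by more than a factor close to one. For badly approximable $\beta$ the error is then logarithmic, and we identify its leading constant as the multiple tends to zero. With a large multiple, a network flow algorithm keeps the error bounded and usually returns the exact count. For sparse fields this happens well before the targets can be located. For rational $\beta$ the error is of order $n$ at every multiple. We also show that contiguous sampling has zero sensing capacity at fixed SNR.

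## I. Introduction

Many inexpensive sensors report only an aggregate over the stretch they cover, such as the occupancy of one part of a parking lot. Aeron, Zhao and Saligrama [1] model such a network by

$$\mathbf Y=\sqrt{SNR}\,\mathbf G\mathbf X+\mathbf N. \tag{1}$$

Here $\mathbf X$ is a Bernoulli sequence, and each row of $\mathbf G$ is a normalized block of consecutive ones, placed at random with wrap-around. They bound the sensing capacity of this ensemble, a notion due to Rachlin, Negi and Khosla [2], and argue that contiguous sampling is worse than random sampling. They also raise the problem of estimating functions of $\mathbf X$.

A contiguous sensor is itself a counter for one arc. It is therefore natural to ask how well the network can count the targets in an arc that no single sensor covers. We have not found this question in the literature.

The answer is governed by the *load* $\tau=m\,SNR/(kl)$. Suppose, for instance, that $\beta$ is a quadratic irrational. The least mean squared error $\mathcal E_n$ for the worst arc then behaves as

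$$\mathcal E_n\approx\frac1{2\pi}\sqrt{\frac{1-\alpha}{\tau}}\,\log n\quad(\tau\text{ small}),\qquad \mathcal E_n\le \frac C\tau\quad(\tau\text{ large}).$$

The best linear estimator follows the first law at every load, so it does not see the transition.

The reason for a transition on a ring is that the problem is two-dimensional. The prior ties the prefix count at $i$ to that at $i+1$, and the sensors tie it to that at $i+l$. The prefix counts thus form an integer-valued surface over a torus whose shape depends on the arithmetic of $l/n$. Such surfaces have a roughening transition [5], [6].

The paper is organized as follows.

1. Section II fixes the model and states the results.
2. Section III proves the lower bound at low load.
3. Section IV constructs the estimator for high load.
4. Section V treats the dependence on the window length.
5. Section VI turns to sensing capacity and compares the results with earlier work.
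6. The Appendix proves the three main lemmas.

## II. Problem Set-up

### A. Sensing model and counting error

Fix $\alpha\in(0,\frac12]$, $\beta\in(0,1)$, $SNR>0$ and $\tau>0$, and let $n\to\infty$. Put

$$k=\alpha n,\quad l=\lfloor\beta n\rfloor,\quad m=\lceil \tau kl/SNR\rceil,\quad \sigma^2=\alpha(1-\alpha),\quad\lambda=\alpha\tau .$$

The variables $X_i$, $i\in\mathbb Z_n$, are i.i.d. Bernoulli$(\alpha)$. Each row of $\mathbf G$ is $l^{-1/2}$ times the indicator of a window $\{i+1,\dots,i+l\}$, with $i$ uniform and independent across rows. The noise is standard Gaussian. Logarithms are natural.

Let $T_z=X_1+\dots+X_z$ and

$$\mathcal E_n=\max_{0\le z<n}\mathbf E\big(T_z-\mathbf E[T_z\mid\mathbf Y,\mathbf G]\big)^2 .$$

Define $\mathcal E_n^{\rm lin}$ in the same way, using the best estimator that is affine in $\mathbf Y$ given $\mathbf G$. The window length enters through

$$\Lambda=\{(a,b)\in\mathbb Z^2: a+bl\equiv0 \bmod n\},\qquad w=\min_{(a,b)\in\Lambda\setminus\{0\}}(|a|+|b|).$$

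The lattice $\Lambda$ has index $n$, so $w\le\sqrt{2n}$ by Minkowski's theorem.

### B. Main results

**Theorem 2.1 (low load).** For every $\eta>0$ there is $\tau_0(\eta)>0$, depending on nothing else, such that for $\tau\le\tau_0(\eta)$ and all large $n$,
$$\mathcal E_n\ge(1-\eta)\,\mathcal E_n^{\rm lin}.$$

**Theorem 2.2 (high load).** There are absolute constants $\tau_1,c,C>0$ such that for $\tau\ge\tau_1$ and all large $n$,
$$\mathcal E_n\le \frac C\tau+Cn^3e^{-c\min(1,\lambda)w}.$$
A polynomial-time, integer-valued estimator meets this bound, which therefore also bounds its probability of miscounting a given arc.

**Theorem 2.3 (window length).** The following hold at every load, with constants depending on $\alpha,\beta,\tau$.

(a) $\mathcal E_n^{\rm lin}=\Theta(\log n+n/w^2)$. If $n/w^2=o(\log n)$, then $\mathcal E_n^{\rm lin}\sim A\log n$, where $A=\frac1{2\pi}\sqrt{(1-\alpha)/\tau}$.

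(b) $\mathcal E_n\ge ne^{-Cw}$ for all large $n$.

Thus, up to constant factors in both conditions, the error stays bounded exactly when $m\gtrsim kl/SNR$ and $w\gtrsim\log n$.

Say that $\beta$ has type $\kappa$ if $\operatorname{dist}(b\beta,\mathbb Z)\ge cb^{-\kappa}$ for some $c>0$ and all integers $b\ge1$. Almost every $\beta$ has finite type. The numbers of type $1$ are called badly approximable, and they include the quadratic irrationals.

**Corollary 2.1.**

1. If $\beta$ has finite type, then $\mathcal E_n=\Omega(\log n)$ for $\tau\le\tau_0(\frac12)$, and $\limsup_n\mathcal E_n\le C/\tau$ for $\tau\ge\tau_1$.
2. If $\beta$ is badly approximable and $\tau\le\tau_0(\eta)$, then all limit points of $\mathcal E_n/\log n$ lie in $[(1-\eta)A,A]$.
3. If $\beta$ is rational, then $\mathcal E_n=\Theta(n)$ at every load.

The error is nonincreasing in $m$. In case 1 there is therefore a critical load, lying between two absolute constants, that separates unbounded from bounded error. We do not determine its value, nor do we prove that logarithmic growth persists all the way up to it.

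### C. Reduction to equal precisions

The average of the readings on a window is a sufficient statistic for those readings. If $m_i$ sensors share window $i$, it measures the window sum with precision $m_i\,SNR/l$. Each $m_i$ is binomial with mean of order $n$. Hence for fixed $\delta>0$ all precisions lie in $[(1-\delta)\lambda,(1+\delta)\lambda]$, except with probability $e^{-\Omega(n)}$.

Adding noise cannot decrease either error, and both errors are at most $n$. So it suffices to prove the theorems for the model

$$Y_i=(WX)_i+N_i/\sqrt\lambda,\qquad (WX)_i=X_{i+1}+\dots+X_{i+l},\qquad i\in\mathbb Z_n. \tag{2}$$

Leading constants are recovered as $\delta\to0$, because the quantity $R(z)$ below changes by a factor $1+O(\delta)$.

Consider the graph on $\mathbb Z_n$ with *short edges* $(i-1,i)$ and *chords* $(i,i+l)$. The map $(a,b)\mapsto a+bl$ identifies it with the square grid on the torus $\mathbb Z^2/\Lambda$, with the short edges horizontal. Write $\nabla f(u,v)=f(v)-f(u)$.

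Place $X_i$ on the short edge $(i-1,i)$ and $-N_i/\sqrt\lambda$ on the chord $(i,i+l)$. Then $Y_i$ is the signed sum of this edge field around a cycle. Adding $\nabla f$ to the field leaves $Y$ unchanged and adds $f(z)-f(0)$ to $T_z$.

The best linear estimator of $X$ has error covariance $(\sigma^{-2}I+\lambda W^TW)^{-1}$. In the Fourier basis, its error for $T_z$ is $R(z)+O(1/n)$, where the last term is the zero mode and

$$R(z)=\frac2n\sum_{b=1}^{n-1}\frac{1-\cos(2\pi bz/n)}{\omega_b},\qquad \omega_b=\frac4{\sigma^2}\sin^2\frac{\pi b}n+4\lambda\sin^2\frac{\pi bl}n. \tag{3}$$

As usual for relative measurements [17], this is an effective resistance:

$$R(z)=\sup_f\frac{(f(z)-f(0))^2}{\mathcal D_1+\mathcal D_2},\qquad \mathcal D_1=\frac1{\sigma^2}\sum_i(f(i+1)-f(i))^2,\quad \mathcal D_2=\lambda\sum_i(f(i+l)-f(i))^2. \tag{4}$$

## III. Bounds to the counting error: lower bounds

For a real-valued field, the Cramér–Rao argument would give a bound of the form (4) by shifting the field slightly along $\nabla f$. Here only integer shifts are possible. The following lemma shows that in two dimensions this restriction costs almost nothing, provided that a unit shift of any one edge is hard to detect.

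A finite connected multigraph $(V,E)$ with oriented edges has *growth constant* $K$ if every ball of radius $r\ge1$ has at most $Kr^2$ vertices and meets at most $Kr^2$ edges. For an integer random variable $\Xi$ and a random vector $O$, define

$$J(\Xi,O)=4\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2,$$

where $Q$ and $Q'$ are the laws of $(\Xi,O)$ and $(\Xi+1,O)$. For two standard Gaussian laws whose means are at distance $\rho$, the right side equals $8(1-e^{-\rho^2/8})\le\rho^2$.

**Lemma 3.1.** For every $K$ and $\zeta>0$ there is $J_0>0$ with the following property. On a graph with growth constant $K$, let the pairs $(\Xi_e,O_e)$ be independent, with $\Xi_e$ integer-valued and square integrable, and with $J_e:=J(\Xi_e,O_e)\le J\le J_0$. Let $T(\Xi)$ be the signed sum of $\Xi$ along a path from $x$ to $y$. Suppose that $\Phi(\xi+\nabla h,o)=\Phi(\xi,o)$ for all $h:V\to\mathbb Z$. Then for every nonconstant $f:V\to\mathbb R$,

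$$\mathbf E\big(T(\Xi)-\Phi(\Xi,O)\big)^2\ge(1-\zeta)\frac{(f(y)-f(x))^2}{\sum_e(J_e+\zeta J)\nabla f(e)^2}.$$

*Proof.* See the Appendix. ∎

A Bernoulli variable never has small $J$. To apply the lemma we group sites into segments, and we must do so without losing a constant factor.

### A. Proof of Theorem 2.1

Fix $\eta\le\frac14$ and let $L=\lfloor\eta/(\sigma\sqrt\lambda)\rfloor$. For small $\tau$,

$$\eta^2/4\le\sigma^2\lambda L^2\le\eta^2,\qquad \sigma^2L\ge\eta/\sqrt{8\tau}. \tag{5}$$

Take $n$ so large that $2L\le l\le n-2L$. We show that for $L\le z\le n-L$, every estimator of $T_z$ has error at least $(1-C\sqrt\eta)R(z)$, with $C$ absolute. This suffices after renaming $\eta$, since the other $z$ have $R(z)\le\sigma^2L$, whereas $\max_zR(z)\to\infty$ by Lemma 5.1.

*The coarse graph.* Cut $\mathbb Z_n$ into segments $I_v=[p_v,p_{v+1})$ with lengths in $[L,2L]$, so that $0$ and $z$ are among the $p_v$. Join $v$ to $v+1$ by a short edge. Join $v$ to $v'$ by a long edge $e$ whenever $R_e=\{i\in I_v:i+l\in I_{v'}\}$ is nonempty.

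Each vertex has at most three incoming and three outgoing long edges. A site whose segment is within distance $r$ of $v$ equals $p_v+a+bl$ with $|a|\le4Lr$ and $|b|\le r$. So a ball contains at most $27r^2$ segments, and the graph has growth constant $216$.

*The edge variables.* Write $N_i/\sqrt\lambda=-N^{(1)}_i+N^{(2)}_{i+l}+N^{(3)}_i$, with independent Gaussian terms of variances $\eta/\lambda$, $\eta/\lambda$ and $(1-2\eta)/\lambda$. For $i\in I_v$ let $Z_i=X_{p_v+1}+\dots+X_i$. On the short edge leaving $v$, put

$$\Xi_v=X_{p_v+1}+\dots+X_{p_{v+1}},\qquad O_v=\big(Z_i+N_i^{(1)},\,Z_i+N_i^{(2)}\big)_{i\in I_v}.$$

On a long edge $e$ from $v$ to $v'$, pick $i_e\in R_e$ and put

$$\Xi_e=-\lfloor N^{(3)}_{i_e}\rfloor,\qquad O_e=\big(N_i^{(3)}+\Xi_e\big)_{i\in R_e}.$$

These pairs are independent. For $i\in R_e$,

$$Y_i=\big[\Xi_v+\dots+\Xi_{v'-1}-\Xi_e\big]-\big(Z_i+N_i^{(1)}\big)+\big(Z_{i+l}+N^{(2)}_{i+l}\big)+\big(N_i^{(3)}+\Xi_e\big).$$

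The bracket is a sum around a cycle, so every function of $Y$ has the invariance required in Lemma 3.1. Also $T_z$ is the sum of $\Xi$ along a path of short edges.

*The constants $J_e$.* Subtracting $1$ from every $N_i^{(3)}$ with $i\in R_e$ raises $\Xi_e$ by one and fixes $O_e$. Hence $J_e\le\lambda|R_e|/(1-2\eta)$ on long edges.

For a short edge let $M=|I_v|$ and $s^2=\sigma^2M$. Let $\pi$ be the Binomial$(M,\alpha)$ law and put $r_j=\pi_{j+1}/\pi_j$. Without side information,

$$J(\Xi_v)=4\pi_0+4\,\mathbf E\frac{(r_{\Xi_v}-1)^2}{(1+\sqrt{r_{\Xi_v}})^2},\qquad r_j-1=\frac{\alpha M-j-(1-\alpha)}{(1-\alpha)(j+1)}.$$

As $s\to\infty$, the variable $s(r_{\Xi_v}-1)$ converges in law to a standard Gaussian. Its fourth moment stays bounded: it is at most $2(|\Xi_v-\alpha M|+1)/s$ in absolute value when $\Xi_v\ge\alpha M/2$, and it is $O(s^3)$ on the complementary event, which has probability at most $e^{-\alpha M/8}$. Therefore $s^2J(\Xi_v)\to1$, uniformly in $\alpha$.

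The target sets conditioned on $\Xi_v=j$ and on $\Xi_v=j+1$ can be coupled to differ in one site. Each $Z_i$ then changes by at most one. The triangle inequality for the Hellinger distance and the convexity of its square give

$$\sqrt{J_v}\le\sqrt{J(\Xi_v)}+\sqrt{2M\lambda/\eta}.$$

Using (5), for $\tau$ small in terms of $\eta$ we obtain

$$J_v\le\frac{(1+3\sqrt\eta)^2}{\sigma^2|I_v|}\ \text{ on short edges},\qquad J_e\le(1+3\sqrt\eta)^2\lambda|R_e|\ \text{ on long edges}. \tag{6}$$

All these numbers are at most $J:=7/(\sigma^2L)$. By (5), $J\to0$ as $\tau\to0$, uniformly in $\alpha$.

*Comparison of energies.* Given $f$ on $\mathbb Z_n$, put $\bar f(v)=f(p_v)$, and put $\delta_i=f(i)-f(p_v)$ for $i\in I_v$. By Cauchy–Schwarz,

$$\sum_v\frac{(\bar f(v+1)-\bar f(v))^2}{\sigma^2|I_v|}\le\mathcal D_1,\qquad \lambda\sum_i\delta_i^2\le4\lambda L^2\sigma^2\mathcal D_1\le4\eta^2\mathcal D_1.$$

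For $i\in R_e$ we have $\nabla\bar f(e)=f(i+l)-f(i)+\delta_i-\delta_{i+l}$. Hence

$$\sum_{e\text{ long}}\lambda|R_e|\nabla\bar f(e)^2\le\big(\sqrt{\mathcal D_2}+4\eta\sqrt{\mathcal D_1}\big)^2.$$

Together with (6), this gives $\sum_eJ_e\nabla\bar f(e)^2\le(1+C\sqrt\eta)(\mathcal D_1+\mathcal D_2)$.

We also need the unweighted energy. For a long edge from $v$ to $v'$ and any $i\in I_v$, one can go from $p_v$ to $p_{v'}$ using the chord at $i$ and at most $6L$ short edges near $p_v$ and $p_{v'}$. Apply Cauchy–Schwarz to these three pieces, average over $i\in I_v$, and sum over edges. By (5),

$$J\sum_e\nabla\bar f(e)^2\le CJ\Big(L\sigma^2\mathcal D_1+\frac{\mathcal D_2}{\lambda L}\Big)\le C\eta^{-2}(\mathcal D_1+\mathcal D_2).$$

Lemma 3.1 with $\zeta=\eta^3$, combined with (4), now gives the bound $(1-C\sqrt\eta)R(z)$. ∎

### B. Comment on the proof technique

The proof of Lemma 3.1 spends a small part of the noise to turn integer shifts into real ones, as in lattice smoothing [12]. This fails on a sparse set of edges, and the failures are repaired scale by scale. Repairing clusters with test functions whose gradients have disjoint supports is modeled on the spin waves of Fröhlich and Spencer [5], although we use mixtures of probability laws in place of their expansion. The decomposition into islands goes back to Gács, and we use it in a form close to [11].

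## IV. Constructive upper bound to the counting error

We choose an integer $L$ and a penalty $\mu$ in one of two ways.

- If $\lambda\ge32$, let $L=1$ and $e^{-\mu}=\alpha/(1-\alpha)$.
- If $\lambda<32$, let $L=\lceil1/\lambda\rceil$ and $e^{-\mu}=\alpha L$, and add noise so that the precision becomes $1/L$. This lowers $\lambda$ and $\tau$ by a factor of at most $33$. We keep the same symbols, so that $\lambda=1/L$ and $\alpha L=1/\tau$.

In both cases $\alpha L\le1$ once $\tau_1$ is large.

An integer edge function $(x,y)$, with $x$ on short edges and $y$ on chords, is *closed* if it sums to zero around every unit square. Equivalently, $y-Wx$ is constant. Let $(\hat x,\hat y)$ minimize

$$H(x,y)=\mu\sum_ix_i+\frac\lambda2\sum_i(Y_i-y_i)^2$$

over closed functions with $x\in\{0,1\}^n$. The estimate is $\hat T_z=\hat x_1+\dots+\hat x_z$.

Closed functions are the integer circulations of the dual grid. So this is a convex-cost flow problem, which is solvable in polynomial time [15]. Flow decoders are familiar from phase unwrapping [13], and their analysis by counting cycles is familiar from [14].

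By flow decomposition, $(\hat x,\hat y)-(X,WX)$ is a sum of simple directed dual cycles $\gamma$ with no cancellation on any edge. For each such $\gamma$, both $(X,WX)+\gamma$ and $(\hat x,\hat y)-\gamma$ are feasible. Convexity on each edge gives

$$H((X,WX)+\gamma)+H((\hat x,\hat y)-\gamma)\le H(X,WX)+H(\hat x,\hat y).$$

By optimality, $H((X,WX)+\gamma)\le H(X,WX)$.

Suppose that $\gamma$ equals $+1$ on $r_+$ short edges and $-1$ on $r_-$ short edges, and that it crosses $t$ chords. We call $\gamma$ *bad* if its $+1$'s on short edges lie at empty sites, its $-1$'s on short edges lie at targets, and

$$\sqrt\lambda\,\langle N,\gamma\rangle\ge\mu(r_+-r_-)+\lambda t/2, \tag{7}$$

where the inner product runs over chords. We have just shown that every cycle of the decomposition is bad.

Put $r=r_++r_-$, and define the *size* of $\gamma$ as $\lceil r+t/L\rceil$. A *cell* is a set of $L$ consecutive dual vertices in a row. An event is *$s$-elementary* if it prescribes at most $s$ coordinates of $X$ and otherwise depends only on $N$.

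**Lemma 4.1.** For $\tau\ge\tau_1$, the event that a bad cycle of size $s$ visits a given cell is covered by $s$-elementary events of total probability at most $Ce^{-cs}$. For cycles with $r\ge2$ and $t\ge2$, the total is at most $C\tau^{-1}e^{-cs}$. The constants are absolute.

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.2.* A cycle with at least $w$ steps has size at least $w/L$. The probability that such a cycle is bad is at most $Cne^{-cw/L}$, and the counting error never exceeds $n$. This accounts for the second term of the bound.

A cycle with fewer than $w$ steps lifts to a simple closed curve in the plane, whose interior embeds in the torus. It has $r,t\ge2$, and up to sign it is the gradient of the indicator of that interior. It therefore contributes at most one to $|\hat T_z-T_z|$, and contributes nothing unless it surrounds $0$ or $z$.

Let $n_0$ be the number of such cycles of the decomposition that surround $0$, and let $s$ be their largest size. Each crosses the row of $0$ in both directions within distance $Ls$ of $0$, so each equals $-1$ at a target in this range. These targets are distinct, because $|\hat x_i-X_i|\le1$ and there is no cancellation. Thus $n_0$ is at most the number of targets among $2Ls$ fixed sites.

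Given an $s$-elementary event, that number has second moment at most $Cs^2$, since $\alpha L\le1$. The largest cycle visits one of $2s+1$ fixed cells. Lemma 4.1 gives

$$\mathbf E\,n_0^2\le\sum_{s\ge1}Cs^3\tau^{-1}e^{-cs}\le C'/\tau .$$

The same bound holds at $z$, which completes the proof. ∎

## V. Effect of the window length

Constants in this section may depend on $\alpha$ and $\tau$.

### A. Linear estimators

**Lemma 5.1.** We have $\max_zR(z)=A\log n+O(n/w^2)$ and $\max_zR(z)\ge cn/w^2$.

*Proof.* See the Appendix. ∎

These two estimates give Theorem 2.3(a).

### B. Nearly rational windows

*Proof of Theorem 2.3(b).* Let $(a,b)\in\Lambda$ attain $w$. Along an edge, $bi \bmod n$ changes by $\pm b$ or $\pm a$. Its range is a nontrivial subgroup of $\mathbb Z_n$, and so contains a point at circular distance at least $n/3$ from $0$. Hence some $z$ has graph distance $\Delta\ge n/(3w)$ from $0$.

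For $1\le j\le\Delta$, let $f_j$ be the indicator of the vertices at distance at least $j$ from $0$. The gradients $\nabla f_j$ have disjoint supports, whose sizes $n_j$ satisfy $\sum_jn_j\le2n$.

Each edge variable of Section II-C and its unit shift have a common minorant of mass $\theta=\theta(\alpha,\lambda)>0$. So, independently for each $j$ and with probability $\theta^{n_j}$, the field on the $j$th support can be generated as some random vector plus $\xi_j\nabla f_j$, where $\xi_j$ is an independent fair bit. These bits do not affect $Y$, and each adds $\xi_j$ to $T_z$. Reveal everything except the bits. Jensen's inequality then gives

$$\mathcal E_n\ge\frac14\sum_j\theta^{n_j}\ge\frac\Delta4\theta^{2n/\Delta}\ge\frac n{12w}\theta^{6w}.\qquad∎$$

*Proof of Corollary 2.1.* If $(a,b)\in\Lambda$ attains $w$, then $0<|b|\le w$ and $\operatorname{dist}(b\beta,\mathbb Z)\le w/n$. So type $\kappa$ implies $w^{1+\kappa}\ge cn$. If $\beta=p/q$, then $(pn-ql,q)\in\Lambda$ and $w\le2q$. The three claims follow from Theorems 2.1–2.3. ∎

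## VI. Comparison with existing bounds

### A. Sensing capacity

Section IX of [1] bounds the sensing capacity of contiguous sampling by $h(\alpha+\beta)/(h(\alpha)-h(d_0))$, where $h$ is the binary entropy. That argument discards the noise. Keeping the noise gives a much smaller bound.

**Lemma 6.1.** If Hamming distortion $d_0<\alpha$ is achievable at load $\tau$, then
$$h(\alpha)-h(d_0)\le\tfrac\pi2\alpha\sqrt\tau.$$
In particular, order $n^2$ sensors are needed, and the sensing capacity is zero.

*Proof.* For $0<|b|\le n/2$, the $b$th eigenvalue of $W$ has modulus at most $n/(2|b|)$. The Gaussian bound on mutual information in (2) gives

$$I(X;Y)\le O(\log n)+\sum_{b\ge1}\log\Big(1+\frac{\sigma^2\lambda n^2}{4b^2}\Big)\le O(\log n)+\frac\pi2\sigma\sqrt\lambda\,n .$$

Now use $\sigma\sqrt\lambda\le\alpha\sqrt\tau$ and the rate-distortion converse. ∎

Since $h(\alpha)-h(d_0)\ge(\alpha-d_0)\log\frac{1-\alpha}\alpha$, the lemma forces $d_0/\alpha\to1$ as $\alpha\to0$ at fixed load. So for a very sparse field, a large fixed load and $\beta$ of finite type, the network counts any given arc exactly with probability close to one. Yet it reconstructs $\mathbf X$ barely better than the all-zero guess.

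### B. Deconvolution and synchronization

Johnstone and Raimondo [3] showed that Diophantine properties of the window govern minimax rates in periodic boxcar deconvolution of smooth functions. Lemma 5.1 is a discrete calculation of the same kind. Felzenszwalb [4] treats exact recovery of sparse signals from noiseless window sums. For real-valued synchronization on a planar grid, Abbe et al. [7] compute the logarithmic error of least squares. Theorem 2.2 removes this logarithm in the sensor problem, and Theorem 2.1 shows that at low load even its constant can hardly be improved.

The closest earlier result is that of Garban and Sepúlveda [6]. Building on [5], they prove a transition between bounded and logarithmic error for reconstructing a Gaussian free field from its fractional part. Further roughness theorems for integer surfaces appear in [8]–[10]. To our knowledge none of them covers (2), where half of the edges carry a hard $\{0,1\}$ constraint at every load.

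## VII. Appendix

### A. Proof of Lemma 3.1

By truncation we may assume that $\Phi$ is bounded. We extend $T$ linearly to real edge functions.

**Step 1: smoothing one edge.** Fix an edge and let $h_j=h_j(o)=\sqrt{\Pr(\Xi=j\mid O=o)}$. Put $\underline h_j=\min_{|i-j|\le2}h_i$, and let $\sqrt{q(u,o)}$ be the linear interpolation of $\underline h$. We regard $q$ as a density with respect to $du$ times the law of $O$.

For $|t|\le1$ we have $\sqrt q\le h_j$ on the unit interval $\{u:\lfloor u+t\rfloor=j\}$. Hence

$$\text{the image of }q\text{ under }(u,o)\mapsto(\lfloor u+t\rfloor,o)\text{ is dominated by the law of }(\Xi,O). \tag{8}$$

On $[j,j+1)$ we have $|\sqrt q-h_j|\le\sum_{i=j-2}^{j+2}|h_{i+1}-h_i|$. So $\sqrt q$ is within $\frac52\sqrt J$ of $h_{\lfloor u\rfloor}$ in $L^2$, and the mass $1-\delta_e$ of $q$ is at least $1-5\sqrt J$.

A minimum over a sliding window satisfies

$$(\underline h_{j+1}-\underline h_j)_+\le(h_{j-1}-h_{j-2})_+,\qquad(\underline h_{j+1}-\underline h_j)_-\le(h_{j+3}-h_{j+2})_-.$$

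Therefore $4\int(\partial_u\sqrt q)^2\le J_e$. The probability density $q_e=q/(1-\delta_e)$ thus has Fisher information, for shifts in $u$, equal to some $J_e'\le J_e/(1-5\sqrt J)$.

**Step 2: states.** A *state* is a pair $(F,P)$, consisting of a set $F$ of frozen edges and a set $P$ of pinned vertices. Let

$$\Gamma(F,P)=\{f:V\to\mathbb R\ :\ \nabla f=0\text{ on }F,\ f\text{ is integer on }P\}.$$

Take independent pairs $(U_e,O_e)\sim q_e$ for $e\notin F$. Let $\mathcal M(F,P)$ be the infimum of the mean squared error in estimating the part of $T(U)$ outside $F$, over bounded functions of these pairs that are invariant under $U\mapsto U+\nabla f$ for all $f\in\Gamma(F,P)$. If further variables, independent of these pairs, are placed on $F$, then conditioning on them shows that $\mathcal M(F,P)$ is still a lower bound for invariant estimators of $T(U)$.

Let $g_v$, $v\in V$, be i.i.d. uniform on $[0,1)$. Mark each edge independently with probability $\delta_e$. By (8), the original variables can be generated as follows.

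- On an unmarked edge, draw $(U_e,O_e)\sim q_e$ and put $\Xi_e=\lfloor U_e+\nabla g(e)\rfloor$.
- On a marked edge, draw $(\Xi_e,O_e)$ from the normalized remainder in (8), with $t=\nabla g(e)$, and put $U_e=\Xi_e-\nabla g(e)$.

Let $F_*$ be the set of marked edges and $P_*$ the set of their endpoints. With $\Phi_1(u,o)=\Phi(\lfloor u\rfloor,o)+T(u-\lfloor u\rfloor)$, the error equals

$$T(U)+g_y-g_x-\Phi_1(U+\nabla g,O).$$

Condition on the marks, on $g$ restricted to $P_*$, and on $(U,O)$. Then average over the remaining $g_v$. The averaged estimator is invariant under $\Gamma(F_*,P_*)$, because for $f$ in this group $g+f$ and $g$ have the same conditional law modulo $\mathbb Z^V$. By Jensen's inequality,

$$\mathbf E(T(\Xi)-\Phi)^2\ge\mathbf E\,\mathcal M(F_*,P_*). \tag{9}$$

**Step 3: releasing pinned vertices.** Fix $\epsilon=8^{-13}$. Let $F\subset F'$, and let $S\subset P$ lie in one component of $F'$. Suppose that $\psi_1,\dots,\psi_j$ equal $1$ on $S$ and $0$ on $P\setminus S$, and that their gradients have disjoint supports in $F'\setminus F$. Suppose also that $\sum_eJ'_e\nabla\psi_i(e)^2\le\epsilon^2$ for each $i$. We claim that

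$$\mathcal M(F,P)\ge(1-\epsilon^j)\,\mathcal M(F',P\setminus S)+\epsilon^j\,\mathcal M(F',P). \tag{10}$$

Take one $\psi=\psi_i$. Let $p$ be the product of the $q_e$ over the support of $\nabla\psi$, and let $p_t(u,o)=p(u+t\nabla\psi,o)$. The edge scores are independent and centered, so $\int|\partial_tp_t|\le\epsilon$. Hence the function

$$\inf_{0\le t\le1}p_t\ \ge\ p_0-\int_0^1|\partial_tp_t|\,dt$$

has mass at least $1-\epsilon$. It follows that the variables on this support can be generated by first tossing a coin with success probability $1-\epsilon$. On success, $U=U'+G\nabla\psi$, where $G$ is uniform on $[0,1]$ and independent of $(U',O)$. The $j$ coins are independent. Given the coins, the variables outside $F'$ keep their law and are independent of the rest.

Let $\Psi$ be admissible for $(F,P)$, and suppose that the coin of $\psi$ succeeds. Averaging over $G$ does not increase the error. Up to an additive constant, it replaces $\Psi$ by

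$$\int_0^1\Psi(u+t\nabla\psi,o)\,dt,$$

used as an estimator of $T(U')$. Since $\psi\in\Gamma(F,P)$, the integrand has period one in $t$. The average is therefore invariant under $\Gamma(F,P)+\mathbb R\psi$.

This group contains $\Gamma(F',P\setminus S)$: a function $f$ in the latter has a constant value $t$ on $S$, and then $f-t\psi\in\Gamma(F,P)$. So the conditional error is at least $\mathcal M(F',P\setminus S)$. If all coins fail, it is at least $\mathcal M(F',P)$, since $\Gamma(F',P)\subset\Gamma(F,P)$. This proves (10).

**Step 4: a sequence of states.** Let $d$ be the graph distance, and put

$$a_j=8^{j^2},\qquad b_j=8^ja_j,\qquad c_j=2^jb_j .$$

Choose $j_0\ge7$ large in terms of $K$ and $\zeta$. Then choose $J_0$ small in terms of $K,\zeta,j_0$. Start from $(F_{j_0},P_{j_0})=(F_*,P_*)$.

An *island* of level $j$ is a nonempty set $S\subset P_j$ of diameter at most $a_j$, at distance more than $c_j$ from $P_j\setminus S$. Its center $v_S$ is its first vertex in a fixed ordering, and its ball is $B(v_S,b_j)$. Distinct islands of one level are more than $c_j$ apart, so their balls are disjoint.

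To obtain $F_{j+1}$, add to $F_j$ all edges inside these balls. To obtain $P_{j+1}$, remove each island from $P_j$ with probability $1-\epsilon^j$, using an independent coin indexed by $(v_S,j)$.

*Sparsity.* We claim that

$$\pi_j:=\max_v\Pr(v\in P_j)\le a_j^{-6}. \tag{11}$$

For $j=j_0$ this follows from $\pi_{j_0}\le5K\sqrt J$.

The step from level $j$ to level $j+1$ looks only to distance $a_j+c_j$. By induction, the event $\{v\in P_j\}$ depends only on the coins in $B(v,a_j/8)$ and the marks of edges meeting that ball. Such events are independent for vertices more than $a_j/2$ apart.

If $v\in P_j$ lies in no island, then $P_j$ has a point whose distance from $v$ is in $(a_j/2,2c_j]$. Otherwise $P_j\cap B(v,a_j/2)$ would be an island. Hence

$$\pi_{j+1}\le\epsilon^j\pi_j+4Kc_j^2\pi_j^2\le a_j^{-6}\big(8^{-13j}+4Kc_j^2a_j^{-6}\big)\le a_j^{-6}\,8^{-12j-6}=a_{j+1}^{-6}.$$

In particular, $P_j$ is almost surely empty from some level on. Call the final frozen set $F_\infty$.

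*Distances.* Let $d_j$ be the distance in which edges inside balls of levels below $j$ have length zero. We claim that

$$d\le A_jd_j+4b_{j-1},\qquad A_j=1+12\sum_{j_0\le i<j}2^{-i}\le2. \tag{12}$$

This is trivial for $j=j_0$. For the induction step, note that $4b_{j-1}\le a_j\le b_j$. Take a $d_{j+1}$-shortest path, of length $\ell$, that meets $\nu$ balls of level $j$. We may assume that it visits each ball in one stretch.

Apply (12) to the $\nu+1$ remaining pieces, and use that each ball has diameter at most $2b_j$. The endpoints of the path are then at distance at most $A_j\ell+(3\nu+1)b_j$. Each piece between two balls has length at least $(c_j-3b_j)/2\ge c_j/4$, so $\nu-1\le4\ell/c_j$. This gives (12) for $j+1$.

*Test functions.* For an island $S$ of level $j$, let $\rho=d_j(v_S,\cdot)$ and

$$\psi_i=\min\{1,(2-\rho/s_i)_+\},\qquad s_i=2^{i-1}a_j,\qquad1\le i\le j.$$

These functions equal $1$ on $S$. Their gradients have disjoint supports, since $\rho$ is integer-valued and changes by at most one along an edge. By (12), the set $\{\rho\le2s_i\}$ lies in $B(v_S,5s_i)\subset B(v_S,b_j)$. So $\psi_i$ vanishes on $P_j\setminus S$, and

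$$\sum_eJ'_e\nabla\psi_i(e)^2\le2J\cdot25K\le\epsilon^2.$$

It remains to check that $\nabla\psi_i=0$ on $F_j$. This is clear on earlier balls. The two endpoints of a marked edge always belong to the same islands. So a marked edge either lies in an earlier ball, or has both ends in $S$, or has both ends in $P_j\setminus S$. In each case $\nabla\psi_i$ vanishes on it.

We may therefore apply (10) to the islands one at a time, and $\mathbf E\,\mathcal M(F_j,P_j)$ is nonincreasing in $j$. With (9) and Fatou's lemma,

$$\mathbf E(T(\Xi)-\Phi)^2\ge\mathbf E\,\mathcal M(F_\infty,\emptyset). \tag{13}$$

**Step 5: the Cramér–Rao bound.** Choose a representative in each component of $(V,F_\infty)$. Let $\tilde f(v)$ be the value of $f$ at the representative of $v$. Every real multiple of $\tilde f$ lies in $\Gamma(F_\infty,\emptyset)$.

Integration by parts shows that an admissible estimator is orthogonal to the score in direction $\nabla\tilde f$, while $T(U)$ has inner product $\tilde f(x)-\tilde f(y)$ with that score. By Cauchy–Schwarz,

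$$\mathcal M(F_\infty,\emptyset)\sum_eJ'_e\nabla\tilde f(e)^2\ge(\tilde f(y)-\tilde f(x))^2. \tag{14}$$

Every nontrivial component is a union of balls. If its highest level is $j$, then it meets $P_j$, and by (12) its diameter is at most $4b_j$.

Consider an edge $e=(u,v)$. If both its ends are singleton components, then $\nabla\tilde f(e)=\nabla f(e)$. Otherwise let $j$ be the highest level in the two components. By (11), a given value of $j$ has probability at most $25Kb_j^2a_j^{-6}$. The two representatives are then joined inside $B(u,5b_j)$ by a simple path of length at most $9b_j$, so

$$\nabla\tilde f(e)^2\le9b_j\sum_{e'\subset B(u,5b_j)}\nabla f(e')^2 .$$

Each $e'$ occurs in this sum for at most $25Kb_j^2$ edges $e$. Put $\Sigma=9(25K)^2\sum_{j\ge j_0}b_j^5a_j^{-6}$, which tends to zero as $j_0\to\infty$. Then

$$\mathbf E\sum_eJ'_e\nabla\tilde f(e)^2\le\frac1{1-5\sqrt J}\sum_e(J_e+\Sigma J)\nabla f(e)^2 .$$

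With probability at least $1-\Sigma$, both $x$ and $y$ are singleton components, so that $\tilde f=f$ at these two vertices. Take square roots in (14), take expectations, and apply Cauchy–Schwarz. This gives

$$\mathbf E\,\mathcal M(F_\infty,\emptyset)\ge(1-\Sigma)^2(1-5\sqrt J)\,\frac{(f(y)-f(x))^2}{\sum_e(J_e+\Sigma J)\nabla f(e)^2}.$$

With (13), this proves the lemma. ∎

### B. Proof of Lemma 4.1

A dual step is vertical when it crosses a short edge, and horizontal when it crosses a chord.

**The case $\lambda\ge32$.** Here $L=1$, and the event that a given cycle is bad is itself elementary. By the Chernoff bound with parameter $\frac12$ in (7), its probability is at most

$$\alpha^{r_-}(1-\alpha)^{r_+}e^{-\mu(r_+-r_-)/2}e^{-\lambda t/8}=\sigma^re^{-\lambda t/8}\le2^{-r}e^{-4t}.$$

If $r,t\ge2$, the last bound improves by the factor $4\sigma^2e^{8-\lambda/4}\le C/\tau$.

Give a non-backtracking walk the weight $2^{-r}e^{-4t}$. Let $V_s$ and $H_s$ be the total weights of the $s$-step walks from a fixed vertex that end with a vertical and a horizontal step, respectively. Then

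$$V_{s+1}=\tfrac12(V_s+2H_s),\qquad H_{s+1}=e^{-4}(2V_s+H_s).$$

So each step multiplies $V_s+2H_s$ by at most $\frac12+4e^{-4}<1$. Both claims follow.

**The case $\lambda=1/L$.** Lift the cycle to a walk in the plane that starts in the given cell, whose abscissas we take to be $0,\dots,L-1$. The $r$ vertical steps separate $r+1$ horizontal runs, possibly empty. Let run $j$ go from abscissa $x_j$ to $x_{j+1}$.

The *type* of the walk consists of $r$, the directions of the vertical steps, and the integers $u_j=\lfloor x_{j+1}/L\rfloor-\lfloor x_j/L\rfloor$. With $u=\sum_j|u_j|$ we have $|t/L-u|\le r+1$, so the size is at most $u+2r+1$.

Fix a type. It determines $r_+$ and $r_-$. There are at most $L^{r_-}$ choices for the sites where $\gamma=-1$, and each choice consists of targets with probability $\alpha^{r_-}$.

Let $Z^*$ be the maximum of $\sqrt\lambda\langle N,\gamma\rangle$ over simple cycles of this type. Move every $x_j$ to the left end of its cell. This gives a fixed centered sum, from which $\langle N,\gamma\rangle$ differs by $2(r+1)$ partial sums, each with a fixed starting point and at most $L$ terms. Doob's inequality yields $\mathbf EZ^*\le4(r+1)$.

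A maximum $Z^*$ of centered jointly Gaussian variables with variances at most $v$ satisfies $\mathbf Ee^{\theta(Z^*-\mathbf EZ^*)}\le e^{\theta^2v/2}$ [16]. Here we may take $v=u+r+1$. By (7), a bad cycle of this type forces

$$Z^*\ge\mu(r_+-r_-)+(u-r-1)/2.$$

Take $\theta=\frac12$. The elementary events of this type then have total probability at most

$$(\alpha L)^{r_-}e^{-\mu(r_+-r_-)/2}e^{3(r+1)-u/8}=\tau^{-r/2}e^{3(r+1)-u/8}.$$

Multiply by $e^{(u+2r+1)/16}$ and sum over the directions and the $u_j$. The result is at most $C(C/\sqrt\tau)^r$. For $\tau\ge\tau_1$, the sum over $r\ge0$ is bounded, and the sum over $r\ge2$ is $O(1/\tau)$. Both claims follow with $c=1/16$. ∎

### C. Proof of Lemma 5.1

For $v=(a,b)$ put $|v|^2=\lambda a^2+\sigma^{-2}b^2$. The frequencies in (3) correspond to the nonzero points $v\in\Lambda\cap(-\frac n2,\frac n2]^2$, and

$$\omega_b=\Theta(|v|^2/n^2),\qquad\frac1{\omega_b}=\frac{n^2}{4\pi^2|v|^2}+O(1).$$

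Count lattice points along lines parallel to a shortest vector. For $r\ge cw$, this gives

$$\#\{v\in\Lambda:0<|v|\le r\}=\frac{\pi\sigma r^2}{n\sqrt\lambda}+O(r/w). \tag{15}$$

Indeed, $O(1+rw/n)=O(r/w)$ lines meet the ellipse, and each contributes an error of at most one. The chord lengths are unimodal, so replacing their sum by an integral costs a further $O(r/w)$.

The average of $R(z)$ over $z$ is $\bar R=\frac2n\sum_{b\ne0}\omega_b^{-1}$. Its largest term shows that $\bar R\ge cn/w^2$. Partial summation with (15), together with $n/w^2\ge\frac12$, gives

$$\bar R=\frac{\sigma}{\pi\sqrt\lambda}\log\frac nw+O(n/w^2)=A\log n+O(n/w^2).$$

It remains to bound $R(z)-\bar R$ from above. The inverse of a weighted graph Laplacian plus $n^{-1}I$ has nonnegative entries, so

$$\frac1n\sum_{b=0}^{n-1}\frac{\cos(2\pi bz/n)}{\omega_b+1/n}\ge0.$$

The term $b=0$ equals one. Therefore

$$R(z)-\bar R\le2+\frac2n\sum_{b\ne0}\Big(\frac1{\omega_b}-\frac1{\omega_b+1/n}\Big)\le2+Cn\sum_{v\in\Lambda\setminus\{0\}}\min\big(|v|^{-2},\,n|v|^{-4}\big).$$

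Summing over dyadic shells with (15) bounds the right side by $O(n/w^2)$. ∎
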